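# Cousin counts and identification for multi-type branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals are sampled from one generation of a supercritical branching process with $l$ types, and they count their relatives in that generation by type. Ancestral types are unknown and childless individuals leave no record, so sibling counts do not determine the offspring distributions. We ask how distant the counted cousins must be. Under a generic rank condition, first cousins determine the growth rate and second cousins determine the reproduction matrix, both by closed formulas. Each further degree of cousinship determines one more order of offspring moments, and cousins of degree $\max(2,l-1)$ determine all $l$ distributions. None of these degrees can be lowered. For almost every law with a given bound $d\ge3$ on the brood size, however, first cousins determine everything, whatever the number of types. We give estimators and an example from respondent-driven sampling.

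## 1. Introduction

Suppose that one generation of a supercritical branching process with $l\ge2$ types is surveyed, and that each respondent reports the composition of her sibship. Contador and Hanlon [1], extending Maki and McDunnough [2], show that the reports asymptotically follow a size-biased mixture of the $l$ offspring distributions. They point out two limitations. The components of the mixture cannot be recovered without a parametric model, which they attribute to the use of a single generation. Childless individuals, who would be invisible, are excluded. We show that both limitations can be removed within one generation by also counting cousins, and we find exactly how distant those cousins must be.

The forward problem, from reproduction to kin counts, is well studied. Pullum [3] computes kin frequencies in a one-type branching population, where the growth rate is the ratio of the mean numbers of first cousins and siblings. Jagers and Nerman [4] describe the pedigree of a typical individual in a multi-type population, and Coste et al. [5] compute expected kin numbers in structured populations. For the inverse problem, Maaouia and Touati [6] use successive generations with offspring classified by parental type. The closest idea to ours is the kin correlation analysis of Hormoz, Desprat and Shraiman [7], who infer switching between cell states from the states of sisters and cousins on a known binary tree. The matrices $C_k$ below are analogues of their two-point functions. Here the tree is random and unobserved, and the offspring distributions are nonparametric. The algebra is in the spirit of linear realization theory [8] and delay embedding [9]. A particular difficulty is that all our observed functions have the same gradient at the relevant fixed point, so linearization does not reveal the reproduction matrix.

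Counts $u\in\mathbb N^l$ are row vectors and arguments of generating functions are columns. We write $|\cdot|$ for the $L_1$ norm, $s^u=\prod_js_j^{u_j}$, $\mathbf 1$ for the vector of ones and $e_j$ for the unit vectors. An *offspring law* is a list $p=(p_1,\dots,p_l)$ of probability mass functions on $\mathbb N^l$, with generating functions $f=(f_1,\dots,f_l)^\top$ and reproduction matrix $M_{ij}=\sum_uu_jp_i(u)$. The process $Z_n$ starts from one individual, who has type $i$ under $\mathbb P_i$. We allow $p_i(0)>0$.

**Assumption 1.** Each $p_i$ has finite second moments, some power of $M$ has positive entries, and the largest eigenvalue $\rho$ of $M$ exceeds $1$.

This assumption is in force throughout. Let $b$ be the positive row vector with $bM=\rho b$ and $|b|=1$. We use the Kesten–Stigum theorem [10].

**Theorem 1.** *Almost surely $\rho^{-n}Z_n\to Wb$, where $W>0$ almost surely on the event of survival.*

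For a member of generation $n$, let $X^{(k)}\in\mathbb N^l$ count by type the members of generation $n$, herself included, who descend from her ancestor in generation $n-k$. Thus $X^{(1)}$ is the report of [1], $X^{(2)}$ adds first cousins, and $X^{(k)}$ reaches cousins of degree $k-1$. A *survey of depth $K$* tabulates each of $X^{(1)},\dots,X^{(K)}$. The tables need not come from the same respondents. Linked answers are considered in Section 3.3.

For the generic class of laws defined in Section 2.2, the smallest depths that guarantee identification are as follows.

| Quantity | Depth |
|---|---|
| growth rate $\rho$ | $2$ |
| reproduction matrix $M$ | $3$ |
| moments of $p_1,\dots,p_l$ up to order $m$, for $1\le m\le l-2$ | $m+2$ |
| the distributions $p_1,\dots,p_l$ | $\max(3,l)$ |

Section 2 derives the sampling distributions. Section 3 states the results on identification and estimation, Section 4 works an example, and Section 5 concludes. The proofs are in Appendix A.

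## 2. Sampling cousins

### 2.1. The limiting distribution of the reports

For a function $g$ of $(X^{(1)},\dots,X^{(K)})$, let $G$ be the sum of $g$ over the members of generation $K$. Define a probability law by
$$\mathbb E_S\,g=\rho^{-K}\sum_ib_i\,\mathbb E_iG .$$
Since $bM=\rho b$, these laws are consistent in $K$, and $X^{(k)}$ has mass function
$$p_S^{(k)}(u)=\frac{|u|}{\rho^k}\sum_ib_i\,\mathbb P_i(Z_k=u).\tag{1}$$
For $k=1$ this is the mixture of [1]. We sample $\min(r_n,|Z_n|)$ members of generation $n$ without replacement, where $r_n\to\infty$. Let $\lambda$ be the largest modulus of an eigenvalue of $M$ other than $\rho$. The following lemma is routine (compare [1, 4]).

**Lemma 1.** *Condition on survival, and let $\hat g$ be the sample mean of $g$.*

*i) If $\mathbb E_S|g|<\infty$, then $\hat g\to\mathbb E_Sg$ in probability.*

*ii) Suppose that $p$ has finite fourth moments and that $r_n\vartheta^{2n}\to0$ for some $\vartheta>\max(\rho^{-1/2},\lambda/\rho)$. If $g/|X^{(K)}|$ is bounded, then $\sqrt{r_n}(\hat g-\mathbb E_Sg)\to\mathcal N(0,\operatorname{Var}_Sg)$ in law.*

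Two offspring laws are called **$K$-equivalent** if they have the same $p_S^{(1)},\dots,p_S^{(K)}$.

### 2.2. Mean numbers of relatives

For $x\in[0,1]^l$, put $F(x)=\mathbf 1-f(\mathbf 1-x)$, $H_0(x)=bx$ and $S_0=0$. For $k\ge1$, put
$$H_k(x)=\mathbb E_S\frac{1-(\mathbf 1-x)^{X^{(k)}}}{|X^{(k)}|},\qquad S_k=\mathbb E_S\frac{X^{(k)\top}X^{(k)}-\operatorname{diag}X^{(k)}}{|X^{(k)}|},\qquad C_k=S_k-S_{k-1}.\tag{2}$$
Knowing $H_k$ is equivalent to knowing $p_S^{(k)}$. The ratio $(C_k)_{ij}/b_i$ is the mean number of type $j$ cousins of degree $k-1$ that a type $i$ individual has, siblings being of degree $0$.

**Lemma 2.** *We have $H_k=\rho^{-k}bF^{\circ k}$, and*
$$H_k\circ F=\rho H_{k+1},\qquad \nabla H_k(x)=b-x^\top S_k+o(|x|)\quad(x\to0).\tag{3}$$
*Moreover $b=\mathbb E_S(X^{(1)}/|X^{(1)}|)$ and*
$$C_{k+1}=\rho^{-1}M^\top C_kM\qquad(k\ge1).\tag{4}$$

Let $O_k$ be the $l\times l$ matrix with rows $b(C_k^{-1}C_{k+1})^j$, $0\le j<l$. Let $J_K(y)$ be the $K\times l$ matrix with rows $b,\ y^\top C_1,\dots,y^\top C_{K-1}$. We call $p$ **non-degenerate** if it satisfies the following rank conditions.

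**Assumption 2.**

i) $C_1$ and $C_2$ are invertible, and $bC_1^{-1}b^\top\ne0$.

ii) $O_1$ is invertible.

iii) The polynomial $\det J_l(y)$ is not identically zero. For $2\le m\le l-3$, no nonzero vector $\delta(y)$ of homogeneous polynomials of degree $m$ satisfies $J_{m+2}(y)\delta(y)\equiv0$.

By (4), these are open conditions on the pair $(M,C_1)$, so they involve only first and second moments. They are also generic.

**Lemma 3.** *Let $\Omega\subset\mathbb N^l$ be a finite set containing a translate of $\{u\in\mathbb N^l:|u|\le2\}$. Fix the masses of each $p_i$ outside $\Omega$, with total less than $1$. Then Assumption 2 holds for Lebesgue almost every choice of the masses on $\Omega$.*

## 3. Identification and estimation

### 3.1. The growth rate and the reproduction matrix

Depth $1$ does not determine $\rho$. Replacing $F$ by $cF$, with $1/\rho<c<1$, adds childless individuals and multiplies $\rho$ by $c$, but leaves $H_1$ unchanged. Mean numbers of cousins resolve this.

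**Theorem 2.** *Under Assumption 2 i),*
$$\rho=\frac{bC_1^{-1}b^\top}{bC_2^{-1}b^\top}.\tag{5}$$
*If Assumption 2 ii) also holds, then*
$$M=\rho\,O_1^{-1}O_2.\tag{6}$$

Formula (5) uses depth $2$ and formula (6) uses depth $3$, for any number of types. It follows that a survey of depth $3$ also determines whether Assumption 2 holds.

### 3.2. Higher moments and the offspring distributions

**Theorem 3.** *Let $p$ be non-degenerate, let $K\ge3$, and let $\tilde p$ be $K$-equivalent to $p$.*

*i) If $m\le K-2$ and $p$ has finite moments of order $m$, then $\tilde p_i$ and $p_i$ have the same mixed moments up to order $m$, for every $i$.*

*ii) If $K\ge l$, then $\tilde p=p$.*

Part ii) includes the probabilities $p_i(0)$, although no report mentions an ancestor's childless relatives. The next theorem shows that every step in Theorem 3 is sharp.

**Theorem 4.** *i) For every $l\ge2$, some non-degenerate law with at most two children per parent is $2$-equivalent to a law with a different reproduction matrix.*

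*ii) Let $3\le K\le l-1$. Every law $p^*$ can be approximated, in the norm $\sum_{i,u}(1+|u|^2)|p_i(u)|$, by non-degenerate laws $p$ with the following property. There is a curve $(p^t)_{0\le t\le t_0}$ of $K$-equivalent laws, with $p^0=p$, whose moments of order $K-1$ are finite and differ for any two values of $t$. If $p_i^*(0)=0$ for all $i$, we may also require $p_i^t(0)=0$.*

The laws in part ii) give exactly the same $K$ tables. We obtain them by moving $F$ along a vector field tangent to the level sets of $H_0,\dots,H_{K-1}$. The main work is to show that all the probabilities stay nonnegative.

### 3.3. When first cousins suffice

The laws in Theorem 4 ii) have unbounded support, and the tables are unlinked. Both features matter. Call a law with finite third moments *asymmetric* if the identity is the only complex linear change of variables preserving the cubic Taylor polynomial of $H_1$ at $0$. This is a generic condition on the sibling table (Section A.7).

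**Theorem 5.** *i) Let $d\ge3$, and let $\Omega$ be $\{|u|\le d\}$ or $\{1\le|u|\le d\}$. For Lebesgue almost every law $p$ supported on $\Omega$, no other law, bounded or not, is $2$-equivalent to $p$.*

*ii) If $p$ is asymmetric and satisfies Assumption 2 i), then no other law gives the same joint distribution of $(X^{(1)},X^{(2)})$.*

Part i) fails for $\Omega=\{|u|\le2\}$, because the examples proving Theorem 4 i) form an open set.

### 3.4. Estimators

Replace the expectations in (2), and in the formula for $b$, by sample means. Define $\hat\rho$ and $\hat M$ by (5) and (6). For $K=\max(3,l)$, choose $\hat p$ from a fixed countable set of lists of $l$ mass functions, dense in total variation, so as to minimize
$$\sum_{k=1}^K\ \sup_{[0,1]^l}\big|\hat\rho^{-k}\,\hat b\,\hat F^{\circ k}-\hat H_k\big|\tag{7}$$
to within $1/n$. Here $\hat F$ is the map associated with $\hat p$.

**Theorem 6.** *Let $p$ be non-degenerate, and condition on survival. Then $\hat\rho$ and $\hat M$ are consistent, and $\hat p$ is consistent in total variation. Suppose also that $p$ and $r_n$ satisfy the conditions of Lemma 1 ii), and that one sample supplies all the tables. Then $\sqrt{r_n}(\hat\rho-\rho,\hat M-M)$ has the same centered normal limit as under independent sampling from $\mathbb P_S$.*

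## 4. Example: referral chains with unused coupons

Following [1], we model respondent-driven sampling by a two-type process. Each participant receives three coupons. Independently, each coupon of a type $i$ participant recruits a person of type $j$ with probability $M_{ij}/3$, and is otherwise unused. Take
$$M=\begin{pmatrix}1&1/2\\1&3/2\end{pmatrix},\qquad\rho=2,\qquad b=(\tfrac12,\tfrac12).$$
A limiting fraction $7/108$ of participants recruit nobody. The estimator of $\rho$ in [1] is designed for laws without such participants, and here it converges to $216/101\approx2.14$.

In this model $C_1=M^\top M/6$, so (4) gives
$$C_1=\frac1{12}\begin{pmatrix}4&4\\4&5\end{pmatrix},\qquad C_2=\frac1{96}\begin{pmatrix}68&70\\70&73\end{pmatrix},\qquad C_3=\frac1{768}\begin{pmatrix}1124&1134\\1134&1145\end{pmatrix}.$$
The one-type rule, mean first cousins over mean siblings, gives $281/136\approx2.07$. Formula (5) gives $(3/4)/(3/8)=2$. Further,
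$$O_1=\begin{pmatrix}1/2&1/2\\17/16&35/32\end{pmatrix},\qquad O_2=\begin{pmatrix}1/2&1/2\\69/64&139/128\end{pmatrix},$$
and $2O_1^{-1}O_2=M$.

The two types here differ in their success at recruiting. Suppose instead that the number of recruits has the same law for every type, and that their types are drawn independently from a distribution depending only on the recruiter's type. Then $C_k\mathbf 1$ is proportional to $b^\top$ for every $k$, and Assumption 2 ii) fails. Formula (5) remains valid under Assumption 2 i), but (6) is unavailable.

## 5. Conclusions

One generation can identify a multi-type branching process without a parametric model and without excluding childlessness. For unlinked tables, the depth needed for the growth rate and the reproduction matrix does not depend on the number of types. The depth needed for the whole law equals the number of types once $l\ge3$, and it generically falls to two if broods are bounded or answers are linked.

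The lower bounds concern guarantees over all non-degenerate laws, and Theorem 5 shows that particular laws can need less. We have not classified the degenerate laws or obtained a rate for $\hat p$. The matrices in (6) can also be poorly conditioned, so large samples may be needed in practice.

## Appendix A. Proofs of the lemmas and theorems

The symbols $\lesssim$ and $\asymp$ hide positive constants. We write $b^\perp=\{w:bw=0\}$. Objects belonging to a second law $\tilde p$ carry a tilde.

### A.1. Proof of Lemma 1

Given $Z_{n-K}$, the total of $g$ over generation $n$ is a sum of independent variables, of which $Z_{n-K,i}$ have the $\mathbb P_i$-law of $G$. By Theorem 1 and the weak law of large numbers, the population mean $\bar g$ tends to $\mathbb E_Sg$ in probability on survival.

Given the tree, $\hat g$ has mean $\bar g$ and variance at most $\sup g^2/\min(r_n,|Z_n|)$. This proves i) for bounded $g$. The general case follows by truncation, since the population mean of $|g|1\{|g|>a\}$ converges to a limit that vanishes as $a\to\infty$.

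For ii), assume $\mathbb E_Sg=0$. Let $\Pi$ be the spectral projection of $M$ complementary to the eigenvalue $\rho$, so that $\|M^j\Pi\|\lesssim(\rho\vartheta)^j$. In
$$Z_n\Pi=Z_0M^n\Pi+\sum_{j=1}^n(Z_j-Z_{j-1}M)M^{n-j}\Pi,$$
the martingale differences $Z_j-Z_{j-1}M$ have second moments $O(\rho^j)$. As $(\rho\vartheta)^2>\rho$, we get $\mathbb E|Z_n\Pi|^2\lesssim(\rho\vartheta)^{2n}$.

The column $c=(\mathbb E_iG)_i$ satisfies $bc=0$, so $\Pi c=c$. Also $G$ is square integrable, since $|G|\lesssim|Z_K|^2$. The population total is therefore $Z_{n-K}\Pi c+O_P(\rho^{n/2})$, and $\bar g=O_P(\vartheta^n)=o_P(r_n^{-1/2})$ on survival.

Finally $r_n/|Z_n|\to0$, and the population means of $g^2$ and $g^21\{|g|>a\}$ converge, which gives the Lindeberg condition. Under that condition the mean of a simple random sample is asymptotically normal [11]. Apply this to $\hat g-\bar g$, conditionally on the tree. ∎

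### A.2. Proof of Lemma 2

By (1), $H_k(x)=\rho^{-k}\sum_ib_i\mathbb E_i[1-(\mathbf 1-x)^{Z_k}]=\rho^{-k}bF^{\circ k}(x)$. Hence $H_k\circ F=\rho H_{k+1}$. Since $F(0)=0$ and $DF(0)=M$, we also have $\nabla H_k(0)=b$.

Differentiating (2) shows that this gradient equals $\mathbb E_S(X^{(k)}/|X^{(k)}|)$, and that the Hessian at $0$ is $-S_k$. Comparing quadratic terms in $H_k\circ F=\rho H_{k+1}$, and using $bF=\rho H_1$, gives
$$S_{k+1}=S_1+\rho^{-1}M^\top S_kM\qquad(k\ge0).$$
Taking differences gives (4). ∎

### A.3. Proof of Lemma 3

Consider the connected open set of pairs $(M,C_1)$ with $M$ entrywise positive and $C_1$ symmetric, and define $C_k$ by (4). On this set $\rho$ and $b$ are real analytic. After clearing denominators, each condition in Assumption 2 says that finitely many analytic functions do not all vanish. So each condition holds almost everywhere as soon as it holds for one pair.

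The conditions are invariant under $(M,C_1,b)\mapsto(P^{-1}MP,P^\top C_1P,bP)$. Take a positive matrix with eigenvalues $\rho=\lambda_1>\dots>\lambda_l>0$, such as a small symmetric perturbation of a diagonal matrix.

First choose a basis in which $M$ is diagonal and $b=e_1$, and put $C_1=I$ in that basis. Then i) holds, and $C_k=\operatorname{diag}(\mu_i^{k-1})$ with distinct $\mu_i=\lambda_i^2/\rho$. The determinant of $J_l(y)$ is $y_2\cdots y_l$ times a nonzero Vandermonde determinant. If $J_{m+2}\delta=0$, then $\delta_1=0$ and
$$\sum_{i\ge2}\mu_i^k\,y_i\delta_i(y)=0\qquad(0\le k\le m).$$
A given monomial of degree $m+1$ occurs in $y_i\delta_i$ for at most $m+1$ indices $i$. Its coefficients solve $m+1$ Vandermonde equations, so they vanish. Thus iii) holds.

Next choose a basis in which $M$ has diagonal $\lambda_1,\dots,\lambda_l$, ones just below the diagonal and zeros elsewhere, with $b=e_1$. Put $C_1=I$ in that basis. Then $C_1^{-1}C_2=M^\top M/\rho$ is tridiagonal with nonzero entries next to the diagonal. So $O_1$ is triangular with nonzero diagonal, and ii) holds.

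For an offspring law, $C_1=\rho^{-1}\sum_ib_iQ_i$, where $Q_i$ is the matrix of second factorial moments of $p_i$. No nonzero polynomial of degree at most two vanishes on $\Omega$. Hence positive masses on $\Omega$ can be varied, with fixed total, so as to move all first and second moments freely. The map from these masses to $(M,C_1)$ is therefore a submersion, and it pulls null sets back to null sets. ∎

### A.4. Proof of Theorem 2

By (4), $M$ is invertible and $C_2^{-1}=\rho M^{-1}C_1^{-1}(M^{-1})^\top$. Since $bM^{-1}=\rho^{-1}b$, we obtain $bC_2^{-1}b^\top=\rho^{-1}bC_1^{-1}b^\top$, which is (5).

Likewise $C_2^{-1}C_3=M^{-1}(C_1^{-1}C_2)M$, so
$$b(C_2^{-1}C_3)^j=\rho^{-1}b(C_1^{-1}C_2)^jM\qquad(j\ge0).$$
Thus $O_2=\rho^{-1}O_1M$. ∎

### A.5. Proof of Theorem 3

The two laws share $b,C_1,C_2,C_3$, so by Theorem 2 they share $\rho$ and $M$. By (3),
$$H_k\circ\tilde F=H_k\circ F\qquad(0\le k<K).$$
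Put $\Delta=\tilde F-F$. The case $k=0$ gives $b\Delta=0$. This says $\sum_ib_i\tilde p_i=\sum_ib_ip_i$, so the two laws have finite moments of the same orders.

Fix $\xi$ with positive entries, and let $x=t\xi$ with $t\downarrow0$. Both $F(x)$ and $\tilde F(x)$ equal $tM\xi+o(t)$. Therefore
$$0=\Big(\int_0^1\nabla H_k\big(F(x)+\theta\Delta(x)\big)\,d\theta\Big)\Delta(x)=\big(b-t(M\xi)^\top S_k+o(t)\big)\Delta(x).$$
Use $b\Delta=0$, divide by $-t$, and take differences in $k$. This gives
$$\big(J_K(M\xi)+o(1)\big)\,\Delta(t\xi)=0.\tag{8}$$

Suppose that $K\ge l$. If $\det J_l(M\xi)\ne0$, then (8) forces $\Delta(t\xi)=0$ for all small $t$. By analyticity, $\Delta$ vanishes on the part of this ray inside $(0,1)^l$. Such rays are dense, by Assumption 2 iii) and the invertibility of $M$. This proves ii).

For i), we may now assume $K\le l-1$. The first moments agree. Suppose that the moments agree up to order $j-1$, where $2\le j\le m$. Then $\Delta(t\xi)=t^j\delta(\xi)+o(t^j)$, where $\delta$ is homogeneous of degree $j$. Its coefficients are nonzero multiples of the differences between factorial moments of order $j$. By (8), $J_{j+2}(y)\delta(M^{-1}y)=0$ on an open set, and hence identically. Since $j\le l-3$, Assumption 2 iii) gives $\delta=0$. ∎

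### A.6. Proof of Theorem 4

**Part i).** Let $p^\circ$ give every type the same distribution $\pi$. Choose $\pi$ exchangeable, with support $\{|u|\le2\}$, mean size above $1$, and $2\pi(2e_1)\ne\pi(e_1+e_2)$. For laws near $p^\circ$ with the same support, put
$$w=(b_2,-b_1,0,\dots,0)^\top,\qquad L=I-\frac{2ww^\top C_1}{w^\top C_1w}.$$
At $p^\circ$ the denominator is nonzero, $L$ swaps the first two coordinates, and $LF=F$. By continuity, $\tilde F=LF$ defines an offspring law for every $p$ near $p^\circ$. By Lemma 3, we may take $p$ non-degenerate.

We have $bL=b$ and $L^\top C_1L=C_1$. The first identity shows that the two laws share $\rho$, $b$ and $H_1$. Here $H_1(x)=bx-\frac12x^\top C_1x$ exactly, so $H_1\circ L=H_1$ and $\tilde H_2=\rho^{-1}H_1\circ LF=H_2$. But $\tilde M=LM\ne M$, since $M$ is invertible.

**Part ii).** Fix a non-integer $\alpha>l+1$ and an integer $N>\alpha+l$. Put
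$$B=l(N+1)+\alpha,\qquad\kappa(u)=(1+|u|)^{-B}\prod_j(1+u_j)^N.$$
We work on $\mathbb D=\{x\in\mathbb C^l:|1-x_j|<1\text{ for all }j\}$. The *coefficients* $\phi_u$ of a holomorphic function on $\mathbb D$ are those of its expansion in powers of $s=\mathbf 1-x$. The function
$$\psi(x)=\int_0^1\tau^{\alpha-1}\prod_j(1+x_j/\tau)^{-N-1}\,d\tau$$
has coefficients
$$\psi_u=\prod_j\binom{u_j+N}{N}\int_0^1\tau^{B-1}(1+\tau)^{-|u|-l(N+1)}\,d\tau\asymp\kappa(u).$$

Truncate $p^*$, add a small multiple of $\psi_u$ at every $u\ne0$, and normalize. Then perturb finitely many masses away from $0$, using Lemma 3. We obtain a non-degenerate $p$, arbitrarily close to $p^*$, with $p_i(u)\asymp\kappa(u)$ for $u\ne0$. Each $F_i$ is a polynomial plus a multiple of $\psi$, and $p_i(0)=0$ whenever $p_i^*(0)=0$.

*The vector field.* Choose a real $y$ with $\det J_l(y)\ne0$. The functionals $y^\top S_1,\dots,y^\top S_{K-1}$ are then independent on $b^\perp$, which has dimension $l-1\ge K$. So there are independent $w_1,\dots,w_K\in b^\perp$ for which the $(K-1)\times K$ matrix $(y^\top S_kw_j)$ has rank $K-1$. Expanding along the first row, define
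$$V=\det\begin{pmatrix}w_1&\cdots&w_K\\ \nabla H_1w_1&\cdots&\nabla H_1w_K\\ \vdots&&\vdots\\ \nabla H_{K-1}w_1&\cdots&\nabla H_{K-1}w_K\end{pmatrix}.$$
Since $\nabla H_k(x)w_j=-x^\top S_kw_j+O(|x|^2)$, we have
$$\nabla H_k\,V=0\quad(0\le k<K),\qquad V(x)=V_*(x)+O(|x|^K),\tag{9}$$
where $V_*$ is homogeneous of degree $K-1$ and $V_*(y)\ne0$.

Differentiation makes coefficients decay more slowly by one power of $|u|$. The next lemma recovers that power, and it is here that we need $K\ge3$.

**Lemma 4.** *The coefficients of $V$ satisfy $|V_u|\lesssim(1+|u|)^{-l-\alpha}$.*

*Proof.* Let $\mathcal G(\beta,n)$ consist of the holomorphic functions $\phi$ on $\mathbb D$ with
$$|\partial^\gamma\phi(x)|\lesssim|x|^{-(|\gamma|-\beta)^+}\qquad(|\gamma|\le n).$$
For $a\ge0$, the function $t\mapsto(t-a)^+$ is superadditive on $[0,\infty)$. By the Leibniz rule, each class with $\beta\ge0$ is therefore an algebra.

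On $\mathbb D$ we have $\operatorname{Re}x_j>0$, so $|1+x_j/\tau|\ge\max(1,|x_j|/\tau)$. For $|\gamma|\le N+1$ this gives
$$|\partial^\gamma\psi(x)|\lesssim\int_0^1\tau^{\alpha-1-|\gamma|}\min(1,\tau/|x|)^{N+1}\,d\tau\lesssim|x|^{-(|\gamma|-\alpha)^+}.$$
Thus each $F_i$ lies in $\mathcal G(\alpha,N+1)$.

Also $F(\mathbb D)\subset\mathbb D$ and $|F(x)|\gtrsim|x|$. Near $0$ the inequality holds because $M$ is invertible. Elsewhere it follows by compactness: every $p_1(e_j)$ is positive, so on the closed polydisc $f_1(s)=1$ only at $s=\mathbf 1$.

Let $\phi\in\mathcal G(\alpha,N+1)$. A derivative $\partial^\gamma(\phi\circ F)$ is a sum of products of a $j$th derivative of $\phi$, evaluated at $F$, with derivatives of $F$ of orders $n_1,\dots,n_j\ge1$ summing to $|\gamma|$. Superadditivity with $a=\alpha-1$, applied to $j-1,n_1-1,\dots,n_j-1$, gives
$$(j-\alpha)^++\sum_i(n_i-\alpha)^+\le(|\gamma|-\alpha)^+.$$
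Hence $\phi\circ F\in\mathcal G(\alpha,N+1)$, and by induction every $H_k$ lies in this class. So each $\nabla H_kw_j$ lies in $\mathcal G(\alpha-1,N)$ and is $O(|x|)$.

Now let $\phi,\chi\in\mathcal G(\alpha-1,N)$ both be $O(|x|)$. We claim that $\phi\chi\in\mathcal G(\alpha,N)$. In the Leibniz expansion, a term with an undifferentiated factor is at most a constant times $|x|^{1-(|\gamma|-\alpha+1)^+}\lesssim|x|^{-(|\gamma|-\alpha)^+}$. A term with derivatives of orders $n_1,n_2\ge1$ obeys the same bound, because superadditivity with $a=\alpha-2$ gives
$$(n_1-\alpha+1)^++(n_2-\alpha+1)^+\le(n_1+n_2-\alpha)^+.$$
This proves the claim. Each term of $V$ has $K-1\ge2$ such factors, so the components of $V$ lie in $\mathcal G(\alpha,N)$.

Finally, let $|u|$ be large and let $u_j$ be its largest coordinate. Cauchy's formula for $\partial_j^NV$, on the torus $|s_1|=\dots=|s_l|=1-1/|u|$, yields
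$$|u|^N|V_u|\lesssim\int_{[-\pi,\pi]^l}\big(|u|^{-1}+|\theta|\big)^{\alpha-N}\,d\theta\lesssim|u|^{N-\alpha-l}.\qquad∎$$

Let $\mathcal C$ be the set of laws $\tilde p$ with reproduction matrix $M$ and $|\tilde p_i(u)-p_i(u)|\le p_i(u)/2$ for all $i,u$. It is closed in $\ell^1$, by dominated convergence.

**Lemma 5.** *Uniformly over $\tilde p\in\mathcal C$, we have $|(V\circ\tilde F)_v|\lesssim\kappa(v)$.*

*Proof.* Let $\Sigma_u$ be the total offspring, under $\tilde p$, of a group of parents with type counts $u$. Since $V\circ\tilde F=\sum_uV_u\tilde f^{\,u}$, it suffices by Lemma 4 to prove
$$\sum_u(1+|u|)^{-l-\alpha}\,\mathbb P(\Sigma_u=v)\lesssim\kappa(v).\tag{10}$$
Write $n=|u|$ and $\nu=|v|$, and let $\mu$ be the largest row sum of $M$. We may assume that $\nu$ is large. Note that $\kappa(v)\gtrsim\nu^{-B}$ and $\sum_u(1+|u|)^{1-l-\alpha}<\infty$. Choose $\eta>0$ such that, throughout $\mathcal C$, each brood contains each given type with probability at least $2\eta$. We split the sum into three parts.

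*Case 1: $n\le\nu/(2\mu)$.* Put $R=2B$. If $z\le v$ coordinatewise and $|z|>\nu/R$, then $\kappa(z)\le R^B\kappa(v)$. By conditioning on the other broods, the probability that $\Sigma_u=v$ and some brood has size above $\nu/R$ is $\lesssim n\kappa(v)$.

Otherwise the brood sizes, truncated at $\nu/R$, sum to $\nu$. Their sum has mean at most $\nu/2$ and variance $\sigma^2\lesssim\nu$. For independent summands in $[0,h]$, Bennett's inequality [12] bounds the probability of exceeding the mean by $a$ by $(e\sigma^2/(ah))^{a/h}$. With $a=\nu/2$ and $h=\nu/R$, this is $\lesssim\nu^{-B}$. So this part of (10) is $\lesssim\kappa(v)$.

*Case 2: $n>\nu/(2\mu)$ and $\min_jv_j<\eta n$.* Hoeffding's inequality gives $\mathbb P(\Sigma_u=v)\le e^{-2\eta^2n}\le e^{-\eta^2\nu/\mu}\lesssim\kappa(v)$.

*Case 3: $n>\nu/(2\mu)$ and $\min_jv_j\ge\eta n$.* Now $n$ and all the $v_j$ are comparable to $\nu$, so $(1+n)^{-l-\alpha}\lesssim\kappa(v)$. It remains to bound the sum of the probabilities by a constant.

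Divide the parents into two groups, each of size at least $n/3$. Every brood law dominates a fixed multiple of the uniform law on $\{1,2\}^l$. Except with exponentially small probability, a fixed fraction of the broods in each group is drawn from this uniform component. Hence every atom of either group's total is $O(n^{-l/2})$.

If $\Sigma_u=v$, one of the two totals deviates from its mean by at least $|v-uM|/2$. Since $\alpha>l+1$, the Marcinkiewicz–Zygmund inequality bounds its centered moment of order $l+1$ by $O(n^{(l+1)/2})$. Use Markov's inequality for that group and the atom bound for the other. This gives
$$\mathbb P(\Sigma_u=v)\lesssim\nu^{-l/2}\big(1+|v-uM|/\sqrt\nu\big)^{-l-1}.$$
Because $M$ is invertible, the sum of the right side over $u\in\mathbb Z^l$ is bounded. ∎

*The curve.* We solve
$$F_t=F+s_1\int_0^tV\circ F_{t'}\,dt',\qquad s_1=1-x_1,\tag{11}$$
among paths $[0,t_0]\to\mathcal C$ that are continuous in $\ell^1$.

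Let $\tilde p\in\mathcal C$. The coefficients of $s_1(V\circ\tilde F)$ are real and vanish at $u=0$. By Lemma 5 and the bound $\kappa(u-e_1)\lesssim\kappa(u)$, they are at most a fixed multiple of $\min_ip_i(u)$ in absolute value. Their sum and first moments vanish, since the function is $O(|x|^2)$ by (9). So for small $t_0$ the right side of (11) is again a path in $\mathcal C$.

Moreover $\|\tilde f^{\,u}-\bar f^{\,u}\|_1\le|u|\max_i\|\tilde f_i-\bar f_i\|_1$ for any two laws, and $\sum_u|u||V_u|<\infty$. So (11) defines a contraction for small $t_0$. Let $(p^t)$ be its fixed point.

For $0\le k<K$, (9) gives
$$\partial_t(H_k\circ F_t)=s_1\cdot(\nabla H_k\,V)\circ F_t=0.$$
Thus $H_k\circ F_t=\rho H_{k+1}$, and by induction $\rho^{-k}bF_t^{\circ k}=H_k$ for $k\le K$. All the $p^t$ have reproduction matrix $M$, so they are $K$-equivalent.

Finally, $F_t(x)=Mx+O(|x|^2)$ uniformly in $t$. By (9) and (11),
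$$F_t(x)=F(x)+tV_*(Mx)+O(|x|^K).$$
Hence some factorial moment of order $K-1$ is a nonconstant affine function of $t$, while those of lower order are constant. ∎

### A.7. Proof of Theorem 5

Write $H=H_1$.

**Asymmetry is generic.** Let $C_1$ be invertible, put $\xi=C_1^{-1}b^\top$, and let $T$ be the Hessian at $0$ of $x\mapsto\nabla H(x)\xi$. Suppose that a matrix $\Lambda$ preserves the cubic Taylor polynomial of $H$. Then $b\Lambda=b$ and $\Lambda^\top C_1\Lambda=C_1$, whence $\Lambda\xi=\xi$ and $\Lambda^\top T\Lambda=T$. So $\Lambda$ commutes with $C_1^{-1}T$ and fixes every $(C_1^{-1}T)^j\xi$. If these vectors, for $0\le j<l$, have nonzero determinant, then $\Lambda=I$.

That determinant is a rational function of the Taylor coefficients. It is nonzero when $b=e_1$, $C_1=I$, and $T$ is tridiagonal with nonzero entries next to the diagonal. This choice is possible because every quadratic form is $\partial_1$ of a cubic form. Asymmetry therefore holds outside a proper algebraic set of Taylor coefficients.

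**Part i).** We compare tangent spaces at two preimages, a method used for tensor decompositions in [13].

Put $q=\sum_ib_ip_i$. The mean of $q$ is $\rho b$, so $(q,p_2,\dots,p_l)$ are smooth coordinates on the laws with support $\Omega$. The map $q\mapsto H$ is a submersion into the affine space of polynomials of degree at most $d$ with $H(0)=0$ and $\nabla H(0)\mathbf 1=1$. So for almost every $q$, asymmetry holds and the degree $d$ part $H^{\rm top}$ is nonsingular, meaning that its gradient vanishes only at the origin of $\mathbb C^l$. Fix such a $q$.

Let $\mathcal E$ be the space of complex polynomials of degree at most $d$ that vanish at $0$, and also at $\mathbf 1$ if $0\notin\Omega$. Every law with these $q$ and $b$ has its map $F$ in one complex affine space $\mathcal F$, with direction $\mathcal E\otimes b^\perp$, on which $bF=\rho H$.

By Lemma 3, we may assume that $p$ is non-degenerate. A $2$-equivalent law then has the same $\rho$ by (5), hence the same $q$. So $\tilde F\in\mathcal F$ and $H\circ\tilde F=H\circ F$. By Fubini's theorem, it suffices to deduce $\tilde F=F$ for $F$ outside a proper algebraic subset of $\mathcal F$.

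*Step 1: equal tangent spaces.* For $j\ge2$, put $w_j=e_j-(b_j/b_1)e_1$. Then $F=(\rho H/b_1)e_1+\sum_{j\ge2}F_jw_j$. Put $P_j=\nabla H(F)w_j$ and $\tilde P_j=\nabla H(\tilde F)w_j$. The differential of $\Psi:F\mapsto H\circ F$ has image $\sum_j\mathcal EP_j$.

By generic smoothness [14, III.10.7], the closure of $\Psi(\mathcal F)$ has a dense nonsingular open subset over which the differential is onto the tangent space at every preimage. So for generic $F$, and every $\tilde F$ with the same image,
$$\sum_j\mathcal EP_j=\sum_j\mathcal E\tilde P_j.\tag{12}$$

*Step 2: the $\tilde P_j$ are combinations of the $P_j$.* For generic $F\in\mathcal F$, the degree $d$ part $F^{\rm top}$ vanishes only at the origin, since $F_2^{\rm top},\dots,F_l^{\rm top}$ are arbitrary. The same is then true of $\nabla H^{\rm top}\circ F^{\rm top}$. Hence the top forms of $P_2,\dots,P_l$, which have degree $D=d(d-1)$, form a regular sequence.

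The relations among a regular sequence are generated by the Koszul relations, and complete intersections are unmixed [15, Chapters 17–18]. For the ideal $\mathcal I=(P_2,\dots,P_l)$, this gives three facts:

- (a) A relation $\sum_ja_jP_j=0$ with all $\deg a_j<D$ is trivial.
- (b) The elements of $\mathcal I$ of degree at most $D$ are constant linear combinations of the $P_j$.
- (c) Every associated prime of $\mathcal I$ defines a curve.

The common zero set of $\mathcal E$ is finite. By (c), some element of $\mathcal E$ is therefore not a zero divisor modulo $\mathcal I$. By (12), $\mathcal E\tilde P_j\subset\mathcal I$, so $\tilde P_j\in\mathcal I$. By (b), $\tilde P_j=\sum_kL_{jk}P_k$ for a constant matrix $L$. By (a), the space (12) has dimension $(l-1)\dim\mathcal E$, so $L$ is invertible.

*Step 3: $\tilde F$ is a linear image of $F$.* Differentiate $H\circ\tilde F=H\circ F$ and take the wedge product with $dH$. This gives
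$$\sum_kP_k\,d\zeta_k\wedge dH=0,\qquad\zeta_k=\sum_jL_{jk}\tilde F_j-F_k.$$
The coefficients of $d\zeta_k\wedge dH$ have degree at most $2(d-1)$, which is less than $D$ because $d\ge3$. By (a), $d\zeta_k\wedge dH=0$.

If $\zeta_k$ is nonconstant, the same identity holds for the top forms. The partial derivatives of $H^{\rm top}$ are pairwise coprime, so $\nabla\zeta_k^{\rm top}$ is a polynomial multiple of $\nabla H^{\rm top}$. As $\deg\zeta_k\le d$, the degree must equal $d$ and the multiplier must be a constant. Subtract that multiple of $H$. The same argument shows that the remainder is constant, and it vanishes at $0$. In all cases, then, $\zeta_k$ is a constant multiple of $H=\rho^{-1}bF$.

Since $L$ is invertible and $b\tilde F=bF$, it follows that $\tilde F=\Lambda F$ for a constant matrix $\Lambda$. The image of $F$ contains an open set, because $M$ is invertible. Therefore $H\circ\Lambda=H$, and asymmetry gives $\Lambda=I$.

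**Part ii).** In the definition of $\mathbb E_S$ with $K=2$, group the grandchildren of the root by parent. This gives
$$\mathbb E_S\left[\frac{1-(\mathbf 1-x)^{X^{(1)}}}{|X^{(1)}|}\,(\mathbf 1-y)^{X^{(2)}-X^{(1)}}\right]=\rho^{-2}\sum_{i,j}b_i\,(\partial_jf_i)\big(f(\mathbf 1-y)\big)F_j(x)=\rho^{-1}\nabla H(F(y))\,F(x).$$
A law $\tilde p$ with the same joint distribution has the same $H$, $H_2$ and $\rho$, and $\tilde M$ is invertible by (4). Hence
$$\nabla H(\tilde F(y))\,\tilde F(x)=\nabla H(F(y))\,F(x).$$
The rows $\nabla H(\tilde F(y))=b-y^\top\tilde M^\top C_1+o(|y|)$ span $\mathbb R^l$. Choosing $l$ values of $y$ gives $\tilde F=\Lambda F$ for a constant matrix $\Lambda$.

Let $h$ be the cubic Taylor polynomial of $H$. Since $H\circ\tilde F=H\circ F$, we have $(h\circ\Lambda-h)(F(t\xi))=o(t^3)$ for every positive $\xi$. If $h\circ\Lambda-h$ were nonzero, its lowest homogeneous part would vanish at all the points $M\xi$, which form an open set. This is impossible, so $h\circ\Lambda=h$ and $\Lambda=I$. ∎

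### A.8. Proof of Theorem 6

The entries of $\hat b,\hat S_1,\hat S_2,\hat S_3$ are sample means of functions bounded by $|X^{(3)}|$. Formulas (5) and (6) are rational functions whose denominators do not vanish at the true value. The claims about $\hat\rho$ and $\hat M$ follow from Lemma 1, the Cramér–Wold device and the delta method.

The functions $x\mapsto(1-(\mathbf 1-x)^u)/|u|$ are uniformly Lipschitz, so $\hat H_k\to H_k$ uniformly, in probability. From any subsequence, extract one along which $\hat\rho$, $\hat b$ and the $\hat H_k$ converge almost surely. Criterion (7) is continuous in total variation and tends to $0$ at $p$, so it tends to $0$ at $\hat p$.

Its first term shows that $\sum_i\hat b_i\hat p_i\to\sum_ib_ip_i$. Since $b$ is positive, each sequence $\hat p_i$ is tight. Any limit point $\tilde p$ satisfies $\rho^{-k}b\tilde F^{\circ k}=H_k$ for $k\le K$. In particular it has finite second moments, and $b\tilde M=\rho b$. Identities (3) and (4), and the proofs of Theorems 2 and 3 ii), use nothing else about the second law. Hence $\tilde p=p$. ∎
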